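\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cW}{\mathcal W}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\method}{\textup{\textsc{AnchorONS}}}
\allowdisplaybreaks

\title{\textbf{Minimax Dynamic Regret up to Constant Factors\\ in Exp-Concave Online Learning}}
\author{Claude}
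\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic regret measures how well an online learner follows a moving benchmark. For exp-concave losses in $\R^d$, horizon $T$, and path length $P_T$, Li et al.~\cite{Li2026} recently proved an upper bound of order $d\log^2T+d^{1/3}T^{1/3}P_T^{2/3}\log^{4/3}T$, and showed that its polynomial factors are optimal in the curved regime when $T\gtrsim d^2$. We close the remaining gaps. For fixed diameter, gradient bound, and curvature, and for all $d$, $T$, and $P_T$, the minimax dynamic regret is
\[
\Theta\!\left(d\log\Bigl(1+\frac{\sqrt T}{d}\Bigr)+\min\Bigl\{d^{1/3}T^{1/3}P_T^{2/3},\sqrt{TP_T},T\Bigr\}\right).
\]
In particular, comparator movement costs no logarithmic factor. The rate is attained by a proper learner that knows neither the path length nor the curvature. Each round takes one gradient, one Euclidean projection, and amortized $O(d^2\log^3T)$ further operations. With Mahalanobis projections, $d$ can be replaced in the regret bound by an effective dimension that is at most the rank of the gradients. The learner restarts its experts from a least-squares fit to its own past predictions. The error of this fit contracts between restarts, and the curvature of the losses pays for what remains.
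\end{abstract}

\noindent\textbf{AI Usage.} This manuscript, including its proofs, was produced by an AI model. It has not been refereed or formally verified.

\section{Introduction}\label{sec:intro}
In many sequential prediction tasks the best decision drifts over time. Online convex optimization (OCO) describes such tasks without statistical assumptions: in round $t$ the learner commits to a point $w_t$ of a compact convex set $\cW\subset\R^d$, and a convex loss $f_t$ is then revealed. Its dynamic regret~\cite{Zinkevich2003} against a path $u_{1:T}\in\cW^T$ is
\[
\Reg_T(u_{1:T})=\sum_{t=1}^T\bigl[f_t(w_t)-f_t(u_t)\bigr].
\]
For convex losses the minimax rate is known up to a constant factor. It equals $\sqrt{T(1+P_T)}$, where $P_T$ is the Euclidean length of the path~\cite{Ader2018}. Exp-concave losses, which include the squared and logistic losses on bounded domains, allow the faster rate $T^{1/3}P_T^{2/3}$ up to dimension and logarithmic factors~\cite{BabyWang2021,BabyWang2022}.

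The dimension factor has since been lowered to $d$~\cite{ZhangZhaoSugiyama2025}, then to $d^{2/3}$~\cite{WangSwitching2026,WangInterval2026}, and finally to the optimal $d^{1/3}$ by Li et al.~\cite{Li2026}. Their upper and lower bounds still differ by $\log^2T$ in the static term and by $\log^{4/3}T$ in the movement term. Their lower bound covers $T\gtrsim d^2$ and one value of the curvature. The learner that attains their full bound needs a Mahalanobis-projection oracle and $O(\log T)$ gradients per round.

Part of the logarithmic loss is built into these methods. They follow the comparator by starting fresh learners from a fixed initial state, and each fresh learner is charged about $d\log T$ to find the comparator again. Even in dimension one, we know of no bound for general exp-concave losses whose term $T^{1/3}P_T^{2/3}$ is free of logarithms.

\begin{quote}
\textbf{Question.} \emph{Which logarithmic factors in exp-concave dynamic regret are necessary, and can an efficient learner avoid all the others?}
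\end{quote}

\paragraph{An answer up to constants.}
One logarithm is necessary, and it belongs to the static term. For fixed regularity parameters, the minimax regret has order
\begin{equation}\label{eq:intro}
d\log\Bigl(1+\frac{\sqrt T}{d}\Bigr)+\min\Bigl\{d^{1/3}T^{1/3}P_T^{2/3},\sqrt{TP_T},T\Bigr\}
\end{equation}
for every dimension, horizon, and path budget (Corollary~\ref{cor:minimax}). We also determine the dependence on the diameter $D$, the gradient bound $G$, and the exp-concavity parameter $\eta$, up to universal constants, whenever $\eta GD\le1$. Table~\ref{tab:comparison} compares the result with earlier bounds.

\begin{table}[t]
\centering
\caption{Proper learning with exp-concave losses on compact convex domains, for fixed $D,G,\eta$. We write $X=T^{1/3}P_T^{2/3}$ and display the regime $T\gtrsim d^2$, $P_T\lesssim T/d^2$. Outside this regime our bounds still match and are given by \eqref{eq:intro}.}
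\label{tab:comparison}
\small
\begin{tabular}{@{}lccl@{}}
\toprule
Work & Upper bound & Lower bound & Mechanism\\
\midrule
Zhang et al.~\cite{ZhangZhaoSugiyama2025} & $\widetilde O(d+dX)$ & --- & Mixability, fixed share\\
Wang et al.~\cite{WangSwitching2026} & $\widetilde O(d+d^{2/3}X)$ & --- & Switching regret\\
Wang et al.~\cite{WangInterval2026} & $\widetilde O(d+d^{2/3}X)$ & --- & Interval regret\\
Li et al.~\cite{Li2026} & $O(d\log^2T+d^{1/3}X\log^{4/3}T)$ & $\Omega(d+d^{1/3}X)$ & Gaussian histories\\
\midrule
\textbf{This paper} & \multicolumn{2}{c}{$\Theta\bigl(d\log(1+\sqrt T/d)+d^{1/3}X\bigr)$} & Anchored restarts\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{An efficient upper bound.}
Our learner, \method{}, maintains an \emph{anchor}, which is a discounted least-squares fit to its own predictions. Its experts restart at the anchor and take Newton steps inside ellipsoids centered there. A restart then has amortized cost $O(d)$ (Theorem~\ref{thm:upper}). The learner is not told $\eta$, and it uses one gradient and one Euclidean projection per round. This answers the question in~\cite{Li2026} of whether a single gradient suffices for all path budgets. A variant adapts to the effective dimension of the gradients (Corollary~\ref{cor:eff}), which addresses another question raised there.

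\paragraph{A matching lower bound.}
We first prove a static lower bound for every radius, horizon, and dimension, and then repeat it over independent blocks of rounds (Theorem~\ref{thm:lower}). A single block gives the logarithmic term in \eqref{eq:intro}. Tuning the number of blocks gives the three movement regimes.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and the tools we borrow, and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:upper} describes the learner and its guarantees, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app:prelim} recalls standard facts. Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs.

\section{Related work}\label{sec:related}

\paragraph{Dynamic regret for curved losses.}
Baby and Wang found the exponents in $T^{1/3}P_T^{2/3}$, first for forecasting noisy signals of bounded variation~\cite{BabyWang2019} and then for adversarial curved losses~\cite{BabyWang2021,BabyWang2022}. Their lower bound in $d$ dimensions contains a $d\log T$ term, but it is set on a box whose Euclidean diameter grows with $d$. General domains were reached through mixability~\cite{ZhangZhaoSugiyama2025,ZhangPortfolios2026} and through reductions to switching or interval regret~\cite{WangSwitching2026,WangInterval2026}. Such reductions pass the logarithm of the underlying guarantee to the movement term. For example, the recent strongly convex bound of Li and Zhang~\cite{LiZhang2026}, which also allows switching costs, carries a factor $\log^{2/3}T$. The closest work is that of Li et al.~\cite{Li2026}. We take two ideas from it: capping the eigenvalues of the metric, which is their covariance floor, and charging movement to the square root of a quadratic potential. We replace their history schedule and drawdown argument.

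\paragraph{Second-order updates and aggregation.}
Our experts take Online Newton Steps (ONS)~\cite{HazanAgarwalKale2007}. The shared quadratic surrogate and the grid of learning rates come from MetaGrad~\cite{MetaGrad2016}, and the master is the multi-rate Prod rule of Gaillard, Stoltz, and van Erven~\cite{GaillardStoltzErven2014}. Large path budgets are handled by a grid of gradient-descent experts, as in Ader~\cite{Ader2018}. Aggregating over balls of geometrically growing radius is a familiar device in parameter-free learning~\cite{Foster2017}. Static bounds that depend on the rank or effective dimension appear in~\cite{Luo2016,Calandriello2017}.

\paragraph{Confidence sets and forgetting.}
Regressing on the predictions of an online learner to locate an unknown parameter is the idea behind online-to-confidence-set conversions for bandits~\cite{Abbasi2012,Jun2017}. Our anchor adapts it to a moving adversarial comparator and feeds the ellipsoid back into the learner that produced it. Discounted second-order methods have been used for dynamic regret in~\cite{YuanLamperski2020,JacobsenCutkosky2024}. We discount only at the ends of data-dependent epochs, which resemble the determinant-based epochs of~\cite{Abbasi2011}.

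\paragraph{Avoiding Mahalanobis projections.}
The gradient correction of Cutkosky and Orabona~\cite{CutkoskyOrabona2018}, in the form given by Cutkosky~\cite{Cutkosky2020}, moves a constrained problem to an enclosing ball. It is applied to dynamic regret in~\cite{WangSwitching2026,WangInterval2026}. LightONS~\cite{LightONS2026} combines it with projections that are deferred until the iterate leaves a larger ball. We defer projections in the same way and implement them by closed-form halfspace projections of the kind used in~\cite{Luo2016}. For static regret, Normalized ONS~\cite{Bai2026} already achieves $O(d^2)$ time in every round with one Euclidean projection.

\section{Problem setup}\label{sec:setup}

The learner knows $\cW$, the horizon $T$, and the constants $D,G$ below. It is \emph{proper}, meaning that $w_t\in\cW$ for all $t$. The path length of a comparator is $P_T(u)=\sum_{t=2}^T\norm{u_t-u_{t-1}}$, where $\norm\cdot$ is the Euclidean norm. We write $\norm x_A^2=x^\top Ax$, $\B_r=\{x:\norm x\le r\}$, and $\Lambda_T=1+\log(2T)$. The letters $C,c$ denote positive universal constants that may change from line to line.

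\begin{assumption}[Geometry and curvature]\label{ass:model}
The domain $\cW\subset\R^d$ is a nonempty compact convex set of diameter at most $D>0$. Each loss $f_t$ is differentiable with $\norm{\nabla f_t}\le G$ on $\cW$, where $G>0$, and $e^{-\eta f_t}$ is concave on $\cW$ for a common $\eta>0$.
\end{assumption}

This is the model of~\cite{Li2026}, and we use the same parameter $\gamma=\min\{\eta/2,1/(4GD)\}$. All our bounds are expressed through the rate
\begin{equation}\label{eq:psi}
\Psi_n(T,P)=\frac n\gamma\log\Bigl(1+\frac{\gamma GD\sqrt T}{n}\Bigr)
+\min\Bigl\{\Bigl(\frac{nG^2TP^2}{\gamma}\Bigr)^{1/3},\ G\sqrt{DTP},\ GDT\Bigr\}.
\end{equation}

\begin{assumption}[Computational model]\label{ass:oracle}
An oracle computes the Euclidean projection $\Pi_\cW$. Arithmetic operations and square roots on real numbers have unit cost. As in~\cite{Li2026}, diagonalizing a symmetric $d\times d$ matrix costs $O(d^3)$.
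\end{assumption}

\paragraph{Normalization.}
Fix $w_0\in\cW$ and replace each $f_t$ by $w\mapsto f_t(w_0+Dw)/(GD)$. This divides the regret and $\Psi_n$ by $GD$, divides path lengths by $D$, and multiplies $\eta$ and $\gamma$ by $GD$. In the algorithm and in all proofs we therefore assume
\[
D=G=1,\qquad 0\in\cW\subseteq\B_1,\qquad \gamma=\min\{\eta/2,1/4\}.
\]
Theorems and corollaries are stated in the original units.

\section{Algorithm and upper bounds}\label{sec:upper}
\method{} consists of a master, several groups of Newton experts, and a few gradient-descent experts. We describe these parts, state the guarantees, and then explain how the anchor removes the logarithms.

\subsection{One gradient and a common surrogate}\label{sec:master}
Each expert $e$ has a fixed rate $\lambda_e\in(0,1/16]$, a weight $p_t^e>0$, and a proposal $x_t^e\in\B_3$. The master forms
\begin{equation}\label{eq:predict}
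y_t=\frac{\sum_ep_t^e\lambda_ex_t^e}{\sum_ep_t^e\lambda_e}\in\B_3
\qquad\text{and plays}\qquad w_t=\Pi_\cW(y_t).
\end{equation}
Let $\nu_t$ be the unit vector along $y_t-w_t$, or zero if $y_t=w_t$. The corrected gradient and the new weights are
\begin{equation}\label{eq:weights}
g_t=\nabla f_t(w_t)+\max\{0,-\ip{\nabla f_t(w_t)}{\nu_t}\}\,\nu_t,
\qquad
p_{t+1}^e=p_t^e\bigl(1+\lambda_e\ip{g_t}{y_t-x_t^e}\bigr).
\end{equation}
With $z_t=\ip{g_t}{y_t-u_t}$, Lemma~\ref{lem:dom} shows that $\norm{g_t}\le1$ and
\begin{equation}\label{eq:dom}
\Reg_T(u_{1:T})\le\sum_{t=1}^T\Bigl(z_t-\frac\gamma2z_t^2\Bigr).
\end{equation}
An expert with rate $\lambda$ is evaluated on the surrogate
\begin{equation}\label{eq:surrogate}
\ell_t(x)=\ip{v_t}{x-y_t}+\ip{v_t}{x-y_t}^2,\qquad v_t=\lambda g_t.
\end{equation}

\subsection{Anchored Newton experts}\label{sec:groups}
Let $n$ be a positive integer. The main algorithm takes $n=d$; other values are used only in Section~\ref{sec:eff}. There is one \emph{group} for each pair of integers $0\le j\le i$ with $2^in\le\sqrt T/4$. Its rate, eigenvalue cap, and initial weight are
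\begin{equation}\label{eq:grid}
\lambda=\frac{2^in}{4\sqrt T},\qquad h=4^jn,\qquad \pi=2^{-i-j-3}.
\end{equation}
The group holds a matrix $A_t$, an anchor $m_t$, and experts $k=0,\dots,j+3$ with internal points $\tilde x_t^k$. Initially $A_1=nI$ and $m_1=\tilde x_1^k=0$, and the weight $\pi$ is split among the experts in proportion to $2^{-k}$.

Expert $k$ uses the metric $M_t^k=2^{-k}A_t+I$ and the radius $\rho_k=4\sqrt{2^kn}$. It proposes
\begin{equation}\label{eq:radial}
x_t^k=m_t+\frac{\rho_k}{\max\{\rho_k,\norm{\tilde x_t^k-m_t}_{M_t^k}\}}\,(\tilde x_t^k-m_t).
\end{equation}
This is the $M_t^k$-projection of $\tilde x_t^k$ onto the ellipsoid $\{x:\norm{x-m_t}_{M_t^k}\le\rho_k\}$.

A small routine keeps the iterates bounded. For $M\succeq I$ and $r>0$, the point $\Cut_r(x;M)$ is obtained by repeating
\begin{equation}\label{eq:cut}
x\leftarrow x-\frac{\norm x-r}{\nu^\top M^{-1}\nu}\,M^{-1}\nu,\qquad \nu=\frac{x}{\norm x},
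\end{equation}
as long as $\norm x>r+1$. We call each repetition a \emph{cut}. After $g_t$ is revealed, the group sets $\hat A_t=A_t+v_tv_t^\top$ and $\hat M_t^k=2^{-k}\hat A_t+I$, and computes
\begin{align}
\hat m_t&=m_t+\ip{v_t}{y_t-m_t}\hat A_t^{-1}v_t,
& m_{t+1}&=\Cut_1(\hat m_t;\hat A_t),\label{eq:anchor}\\
\hat x_t^k&=x_t^k-(\hat M_t^k)^{-1}\nabla\ell_t(x_t^k),
& \tilde x_{t+1}^k&=\Cut_2(\hat x_t^k;\hat M_t^k).\label{eq:newton}
\end{align}
The anchor update is a recursive least-squares step whose target, $\ip{v_t}{y_t}$, comes from the master's own prediction. Each group divides time into its own \emph{epochs}. An epoch ends as soon as the scores $s_t=v_t^\top\hat A_t^{-1}v_t$ collected in it sum to at least $n$.

Finally, there is one gradient-descent expert for each integer $l\ge0$ with $2^l\le\sqrt T$. It has rate $1/(16\sqrt T)$ and initial weight $2^{-l-2}$. It starts at $0$ and updates its proposal by $x\leftarrow\Pi_{\B_1}(x-2^lT^{-1/2}g_t)$. The initial weights of all experts sum to at most one. Algorithm~\ref{alg:main} puts the pieces together.

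\begin{algorithm}[t]
\caption{\method{} (normalized units, $n=d$)}
\label{alg:main}
\begin{algorithmic}[1]
\State Initialize the groups \eqref{eq:grid} and the gradient-descent experts
\For{$t=1,\dots,T$}
  \State Collect all proposals, using \eqref{eq:radial} for the Newton experts, and play $w_t$ from \eqref{eq:predict}
  \State Query $\nabla f_t(w_t)$; compute $g_t$ and the new weights by \eqref{eq:weights}
  \State Update the gradient-descent experts
  \For{each group}
    \State Apply \eqref{eq:anchor} and \eqref{eq:newton}, and set $A_{t+1}\gets\hat A_t$
    \If{$n$ divides $t$}
      \State Replace each eigenvalue $a$ of $A_{t+1}$ by $\min\{a,h\}$ \Comment{clipping}
    \EndIf
    \If{the scores of the current epoch sum to at least $n$}
      \State $A_{t+1}\gets(A_{t+1}+nI)/2$ \Comment{halving}
      \State $\tilde x_{t+1}^k\gets m_{t+1}$ for every $k$ \Comment{restart at the anchor}
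      \State Split the group's total weight in proportion to $2^{-k}$, and begin a new epoch
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret and computational guarantees}
Neither $\eta$ nor the path length appears in the algorithm. The following bound therefore holds for all their values at once.

\begin{theorem}[Dynamic regret without extra logarithms]\label{thm:upper}
Under Assumption~\ref{ass:model}, for all $d,T\ge1$ and every path $u_{1:T}\in\cW^T$, the proper learner \method{} satisfies
\[
\Reg_T(u_{1:T})\le C\,\Psi_d\bigl(T,P_T(u)\bigr).
\]
It makes one gradient query and one call to $\Pi_\cW$ per round. Under Assumption~\ref{ass:oracle}, it uses $O(Td^2\Lambda_T^3)$ other operations in total and stores $O(d^2\Lambda_T^3)$ numbers. If $\eta$ is known, a subset of the groups gives the same regret bound with $\Lambda_T^2$ in place of $\Lambda_T^3$ in both costs.
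\end{theorem}

For comparison, the curved learner of~\cite{Li2026} is given $\eta$. In the same spectral model it uses $O(Td^3\Lambda_T^2)$ operations and $O(T\Lambda_T^2)$ Mahalanobis projections.

\subsection{Why the logarithms disappear}
Fix a group with $n=d$, and suppose it has $J$ epochs. Let $r_t=\norm{u_t-m_t}_{A_t}$ be the error of its anchor, and put $Z=\lambda^2\sum_tz_t^2$. The proof has three steps.

First, an epoch is cheap when the anchor is accurate. If $r_t\le2^k\sqrt d$ throughout an epoch, the comparator stays in the ellipsoid of expert $k$. The surrogate regret of this expert is then $O(2^kd)$, plus $O(\sqrt{dh})$ per unit of movement (Lemma~\ref{lem:epoch}). The master pays $O(k+1)$ to follow it. Apart from movement, the epoch thus costs $O(d+\sqrt d\max_tr_t)$.

Second, the anchor is accurate on average. The least-squares step raises $r_t^2$ by at most $\lambda^2z_t^2$, and halving the matrix contracts the error at the end of each epoch. Summing the resulting recursion gives (Lemma~\ref{lem:anchor})
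\[
\sum_{\text{epochs }E}\sqrt d\,\max_{t\in E}r_t\le C\bigl(Jd+\sqrt{JdZ}+\sqrt{dh}\,P_T\bigr).
\]
The middle term is at most $Z+O(Jd)$, and the negative quadratic term in \eqref{eq:dom} absorbs $Z$.

Third, there are few epochs. A completed epoch adds at least $d$ to $\log\det A_t$, while halving removes at most $d\log2$ and all clippings together remove at most $\lambda^2T/h$ (Lemma~\ref{lem:count}). For $\lambda$ of order $\gamma$, these facts give
\[
\gamma\Reg_T(u_{1:T})\le C\Bigl(\log\frac1\pi+d\log\frac{2h}{d}+\frac{\gamma^2T}{h}+\sqrt{dh}\,P_T\Bigr).
\]
The two logarithmic terms are paid once over the whole horizon. Balancing the last two terms in $h$ gives the movement term of \eqref{eq:psi}.

\subsection{Extension to the effective dimension}\label{sec:eff}
The ambient dimension enters the regret analysis only through the count of epochs, so it can be replaced by a spectral quantity. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\sum_t\nabla f_t(w_t)\nabla f_t(w_t)^\top$, and define
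\[
\deff=\min\Bigl\{n\in\{1,2,\dots\}:\ \sum_{q=1}^d\min\Bigl\{1,\frac{\gamma^2D^2\mu_q}{n}\Bigr\}\le n\Bigr\}.
\]
If the gradients lie in a subspace of dimension $r\ge1$, then $\deff\le r$. The correction in \eqref{eq:weights} can push a gradient out of that subspace, so here we use the projection oracle of~\cite{Li2026}.

\begin{corollary}[Adaptation to the effective dimension]\label{cor:eff}
Suppose Assumption~\ref{ass:model} holds and projections onto $\cW$ are available in every norm $\norm\cdot_M$ with $M\succ0$. There is a proper learner that uses one gradient per round, knows none of $\eta$, $P_T(u)$, and $\deff$, and satisfies
\[
\Reg_T(u_{1:T})\le C\,\Psi_{\deff}\bigl(T,P_T(u)\bigr)\qquad\text{for every }u_{1:T}\in\cW^T.
\]
\end{corollary}

\section{Lower bounds and minimax optimality}\label{sec:lower}
It remains to show that every term of $\Psi_d$ is needed, including the logarithm and the powers of $\gamma$.

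\subsection{A matching lower bound}
As in~\cite{Li2026}, each hard loss involves at most one coordinate. The learner may randomize and may see the whole loss function after each round.

\begin{theorem}[Lower bound for all horizons and budgets]\label{thm:lower}
Let $\cW=\B_{D/2}\subset\R^d$ and $0<\eta GD\le1$. For all $d,T\ge1$, all $P\ge0$, and every randomized learner, there are fixed losses satisfying Assumption~\ref{ass:model} and a fixed path in $\cW$ with $P_T(u)\le P$ such that
\[
\E\Reg_T(u_{1:T})\ge c\,\Psi_d(T,P).
\]
\end{theorem}

\paragraph{Why the construction is hard.}
The construction in~\cite{Li2026} hides one sign in each coordinate. A sign can be learned at bounded total cost, which limits the static term to order $d$. We hide a real number, whose squared estimation error after $i$ observations eventually decays like $1/i$. Summing these errors gives the logarithm. This use of the van Trees inequality follows Gaillard et al.~\cite{Gaillard2019}. When there are too few rounds to learn all coordinates, the adversary uses fewer of them. When there are too few to learn even one, it uses fair coin flips.

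\subsection{The minimax frontier}
Let $\mathcal R^*(d,T,P)$ be the minimax expected dynamic regret of proper learners against paths of length at most $P$, in the worst case over domains and losses satisfying Assumption~\ref{ass:model}.

\begin{corollary}[Minimax regret up to constants]\label{cor:minimax}
For all $d,T\ge1$, $P\ge0$, and $D,G,\eta>0$,
\[
\frac{c}{\max\{1,\eta GD\}}\,\Psi_d(T,P)\le\mathcal R^*(d,T,P)\le C\,\Psi_d(T,P).
\]
In particular, for any fixed $D,G,\eta$ the minimax regret has the order \eqref{eq:intro}.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, since $\Psi_d$ is nondecreasing in $P$. For $\eta GD\le1$ the lower bound is Theorem~\ref{thm:lower}. Otherwise apply that theorem with the smaller gradient bound $G'=1/(\eta D)$. The corresponding parameter $\gamma'$ satisfies $\gamma'G'D=\gamma GD=1/4$, so every term of \eqref{eq:psi} is multiplied by $G'/G=1/(\eta GD)$.
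\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}
With exp-concave losses, a learner pays a logarithm to locate the comparator once, and pays no further logarithm to follow it. The anchor makes this possible by carrying the location from one epoch to the next.

Some questions remain. We have not optimized the constants, and those in our proof are large. When $\eta GD>1$, the bounds of Corollary~\ref{cor:minimax} differ by a factor of order $\eta GD$, so the sharp dependence on that product is open. Our learner needs the horizon, and plain doubling would add a logarithm to the static term. Finally, our running time is amortized and counts real operations. We do not give a bit-complexity analysis like that of~\cite{Li2026}.

\appendix

\section{Preliminaries}\label{app:prelim}
This appendix records three known facts in the form we need. Units are normalized from here on.

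\subsection{Exp-concavity and the corrected gradient}
The first fact combines the quadratic bound of~\cite{HazanAgarwalKale2007} with the correction of~\cite{Cutkosky2020}, as in~\cite{LightONS2026}.

\begin{lemma}[Domination]\label{lem:dom}
If $y_t\in\B_3$, then $\norm{g_t}\le1$ and $f_t(w_t)-f_t(u_t)\le z_t-\frac\gamma2z_t^2$.
\end{lemma}

\begin{proof}
The vector $g_t$ is either $\nabla f_t(w_t)$ or its orthogonal projection onto $\nu_t^\perp$. In both cases $\norm{g_t}\le1$ and $\ip{g_t}{\nu_t}\ge0$. Optimality of the projection $w_t$ gives $\ip{\nu_t}{w_t-u_t}\ge0$. Hence
\[
a:=\ip{\nabla f_t(w_t)}{w_t-u_t}\le\ip{g_t}{w_t-u_t}\le z_t\le4.
\]
Since $2\gamma\le\eta$, the function $e^{-2\gamma f_t}$ is concave, so $e^{-2\gamma f_t(u_t)}\le e^{-2\gamma f_t(w_t)}(1+2\gamma a)$. We have $|2\gamma a|\le1/2$, and $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$. Thus $f_t(w_t)-f_t(u_t)\le a-\gamma a^2/2$. The right side increases in $a$ up to $1/\gamma\ge4$, so we may replace $a$ by $z_t$.
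\end{proof}

\subsection{Halfspace cuts}

\begin{lemma}[Cuts]\label{lem:cut}
Let $M\succeq I$. Each cut \eqref{eq:cut} decreases $\norm{x-u}_M^2$ by at least $1$ for every $u\in\B_r$. In particular, $\Cut_r(x;M)$ is reached after finitely many cuts and lies in $\B_{r+1}$.
\end{lemma}

\begin{proof}
The new point $x'$ is the $M$-projection of $x$ onto the halfspace $\{u:\ip\nu u\le r\}$, which contains $\B_r$. By the Pythagorean inequality for projections, the decrease is at least $\norm{x-x'}_M^2=(\norm x-r)^2/(\nu^\top M^{-1}\nu)\ge1$.
\end{proof}

\subsection{The van Trees inequality}
Let $\theta$ have an absolutely continuous density $p$ on $[-b,b]$ that vanishes at both endpoints. Suppose the data take finitely many values, with probabilities that are positive and smooth in $\theta$ and have Fisher information $\mathcal I(\theta)$. The van Trees inequality~\cite{GillLevit1995} states that every estimator satisfies
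\[
\E(\hat\theta-\theta)^2\ge\Bigl(\E\,\mathcal I(\theta)+\int\frac{(p')^2}{p}\Bigr)^{-1}.
\]
We apply it with $0<b\le1/2$ and the density $p_b(\theta)=b^{-1}\cos^2(\pi\theta/(2b))$, for which the integral equals $\pi^2/b^2$; here $\pi=3.14\ldots$ is the usual constant. The data are $i\ge0$ independent signs with mean $\theta$, so $\mathcal I(\theta)=i/(1-\theta^2)\le4i/3$. This gives
\begin{equation}\label{eq:vantrees}
\E(\hat\theta-\theta)^2\ge\frac1{10\,(i+b^{-2})}.
\end{equation}
By conditioning, \eqref{eq:vantrees} also holds if $\hat\theta$ uses extra randomness independent of $\theta$ and the data.

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}
We analyze a single group, then choose the best group, and finally count operations.

\subsection{Useful lemmas}
Fix a path $u_{1:T}$ and a group with parameters $n,\lambda,h,\pi$. Set $u_{T+1}=u_T$, $P=P_T(u)$, and
\[
\delta_t=\norm{u_{t+1}-u_t},\qquad \zeta_t=\lambda z_t=\ip{v_t}{y_t-u_t},\qquad r_t=\norm{u_t-m_t}_{A_t}.
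\]
The group's epochs partition $\{1,\dots,T\}$ into $J$ intervals, of which only the last can be incomplete. For an epoch $E$, write $P_E=\sum_{t\in E}\delta_t$ and $Z_E=\sum_{t\in E}\zeta_t^2$. Then $\sum_EP_E=P$, and we put $Z=\sum_EZ_E$.

\subsubsection{Invariants and the number of epochs}
By Lemma~\ref{lem:cut}, $m_t\in\B_2$ and $\tilde x_t^k\in\B_3$. Hence all proposals lie in $\B_3$. By induction the weights stay positive and $y_t\in\B_3$, because $y_t\in\B_3$ implies
\begin{equation}\label{eq:small}
|\lambda_e\ip{g_t}{x-y_t}|\le\tfrac6{16}<\tfrac12\qquad\text{for every expert $e$ and every }x\in\B_3.
\end{equation}
Clipping and halving can only decrease a matrix in the semidefinite order, and both preserve the lower bound $nI$. At most $n$ rank-one updates occur between clippings, and $h+n\lambda^2\le2h$. Therefore
\begin{equation}\label{eq:inv}
nI\preceq A_{t+1}\preceq\hat A_t\preceq2hI,\qquad
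\hat A_t\preceq nI+\lambda^2H,\qquad H:=\sum_{\tau=1}^Tg_\tau g_\tau^\top.
\end{equation}
The matrix determinant lemma gives $\det A_t/\det\hat A_t=1-s_t$. Thus $s_t<1$, and
\begin{equation}\label{eq:scores}
s_t\le\log\det\hat A_t-\log\det A_t,\qquad \sum_{t\in E}s_t\le2n\quad\text{for every epoch }E.
\end{equation}
Let $\mu_1\ge\dots\ge\mu_d$ denote the eigenvalues of $H$. We will assume
\begin{equation}\label{eq:effcond}
\sum_{q=1}^d\min\Bigl\{1,\frac{\lambda^2\mu_q}{n}\Bigr\}\le n,
\end{equation}
which always holds when $n=d$.

\begin{lemma}[Epoch count]\label{lem:count}
Under \eqref{eq:effcond}, $Jn\le5(nL+\lambda^2T/h)$, where $L=1+\log(2h/n)$.
\end{lemma}

\begin{proof}
Consider the group's matrix at any stage, and write its eigenvalues in decreasing order as $n+b_q$. By \eqref{eq:inv} and the monotonicity of eigenvalues, $0\le b_q\le\lambda^2\mu_q$ and $n+b_q\le2h$. In particular, $\sum_q\min\{1,b_q/n\}\le n$.

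A halving lowers the log-determinant by
\[
\sum_q\log\frac{n+b_q}{n+b_q/2}\le\sum_q\min\Bigl\{\log2,\frac{b_q}{2n}\Bigr\}\le n\log2.
\]
Clipping an eigenvalue $a>h$ lowers the log-determinant by $\log(a/h)\le(a-h)/h$ and the trace by $a-h$. The trace never falls below its initial value, and its increases total at most $\lambda^2T$. So all clippings together lower the log-determinant by at most $\lambda^2T/h$. For the final matrix,
\[
\log\det A_{T+1}-\log\det A_1=\sum_q\log\Bigl(1+\frac{b_q}n\Bigr)\le\sum_q\min\Bigl\{\log\frac{2h}n,\frac{b_q}n\Bigr\}\le nL.
\]
Let $J'\ge J-1$ be the number of completed epochs. Combining these estimates with \eqref{eq:scores},
\[
J'n\le\sum_{t=1}^Ts_t\le nL+\frac{\lambda^2T}h+J'n\log2.
\]
The claim follows because $1-\log2\ge1/4$ and $L\ge1$.
\end{proof}

\subsubsection{Contraction of the anchor error}
The next lemma is the central step. It holds for any sequence $y_t$, so it does not presuppose that the master has small regret.

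\begin{lemma}[Anchor error]\label{lem:anchor}
We have $\sum_E\max_{t\in E}r_t\le12J\sqrt n+4\sqrt{JZ}+4\sqrt{2h}\,P$.
\end{lemma}

\begin{proof}
The nonnegative quadratic $u\mapsto\norm{u-m_t}_{A_t}^2+\ip{v_t}{y_t-u}^2$ has Hessian $2\hat A_t$ and is minimized at $\hat m_t$. Hence
\begin{equation}\label{eq:ls}
\norm{u-\hat m_t}_{\hat A_t}^2\le\norm{u-m_t}_{A_t}^2+\ip{v_t}{y_t-u}^2\qquad\text{for all }u\in\R^d.
\end{equation}
Put $\hat r_{t+1}=\norm{u_{t+1}-m_{t+1}}_{\hat A_t}$. Apply \eqref{eq:ls} and Lemma~\ref{lem:cut} at $u=u_t\in\B_1$, and then move from $u_t$ to $u_{t+1}$. With \eqref{eq:inv}, this gives
\[
r_{t+1}\le\hat r_{t+1}\le\sqrt{r_t^2+\zeta_t^2}+\sqrt{2h}\,\delta_t.
\]
Fix an epoch $E=[a,b]$. For $x,x'\ge0$ we have $\sqrt{(x+x')^2+\zeta^2}\le\sqrt{x^2+\zeta^2}+x'$. Induction on $t\in E$ therefore yields
\[
\hat r_{t+1}\le\Bigl(r_a^2+\sum_{\tau=a}^t\zeta_\tau^2\Bigr)^{1/2}+\sqrt{2h}\sum_{\tau=a}^t\delta_\tau
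\le R_E:=r_a+\sqrt{Z_E}+\sqrt{2h}\,P_E.
\]
In particular, $\max_{t\in E}r_t\le R_E$.

If $E$ is completed, then $A_{b+1}\preceq(\hat A_b+nI)/2$. Since $\norm{u_{b+1}-m_{b+1}}\le3$,
\[
r_{b+1}\le\sqrt{\tfrac12R_E^2+\tfrac92n}\le\tfrac34R_E+3\sqrt n.
\]
This bounds the initial error of every epoch except the first, for which $r_1\le\sqrt n$. Summing the definition of $R_E$ over epochs and using Cauchy--Schwarz,
\[
\sum_ER_E\le\tfrac34\sum_ER_E+3J\sqrt n+\sqrt{JZ}+\sqrt{2h}\,P.
\]
Rearranging proves the lemma.
\end{proof}

\subsubsection{One expert in one epoch}
An expert whose ellipsoid contains the comparator has a bounded potential. Movement is then charged at a rate that does not depend on $k$.

\begin{lemma}[Regret within an epoch]\label{lem:epoch}
Let $0\le k\le j+3$, and suppose that $r_t\le2^k\sqrt n$ for all $t$ in an epoch $E$. Then
\[
\sum_{t\in E}\bigl[\ell_t(x_t^k)-\ell_t(u_t)\bigr]\le12\cdot2^kn+26\sqrt{nh}\,P_E.
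\]
\end{lemma}

\begin{proof}
Write $E=[a,b]$ and drop the superscript $k$. Put $\xi_t=\nabla\ell_t(x_t)=(1+2\ip{v_t}{x_t-y_t})v_t$. For every $u\in\R^d$,
\begin{align*}
\ell_t(x_t)-\ell_t(u)&=\ip{\xi_t}{x_t-u}-\ip{v_t}{x_t-u}^2,\\
\norm{\hat x_t-u}_{\hat M_t}^2&=\norm{x_t-u}_{M_t}^2+2^{-k}\ip{v_t}{x_t-u}^2-2\ip{\xi_t}{x_t-u}+\xi_t^\top\hat M_t^{-1}\xi_t.
\end{align*}
By \eqref{eq:small}, the scalar factor in $\xi_t$ has absolute value at most $2$. Also $\hat M_t\succeq2^{-k}\hat A_t$ and $\hat M_t\succeq I$. The two identities thus imply, without using the hypothesis on $r_t$,
\begin{equation}\label{eq:onestep}
2\bigl[\ell_t(x_t)-\ell_t(u)\bigr]\le\norm{x_t-u}_{M_t}^2-\norm{\hat x_t-u}_{\hat M_t}^2+4\min\{2^ks_t,\lambda^2\}.
\end{equation}

Let $\phi_t=\norm{x_t-u_t}_{M_t}$ and $\hat\phi_t=\norm{\hat x_t-u_t}_{\hat M_t}$. For $t\in E$ the hypothesis gives
\[
\norm{u_t-m_t}_{M_t}^2\le2^{-k}r_t^2+9\le2^kn+9\le\rho_k^2.
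\]
So $u_t$ and $x_t$ lie in the same ellipsoid, and $\phi_t\le2\rho_k$. At the start of the epoch $x_a=m_a$, so $\phi_a\le\rho_k$.

Now let $a\le t<b$, and put $\kappa=2^{1-k}h+1$, so that $M_{t+1}\preceq\hat M_t\preceq\kappa I$. The projection \eqref{eq:radial} does not increase the distance to $u_{t+1}$, and the cuts do not increase the distance to $u_t$. Hence
\[
\phi_{t+1}\le\norm{\tilde x_{t+1}-u_{t+1}}_{M_{t+1}}\le\norm{\tilde x_{t+1}-u_t}_{\hat M_t}+\sqrt\kappa\,\delta_t\le\hat\phi_t+\sqrt\kappa\,\delta_t.
\]
It follows that
\[
\phi_{t+1}^2-\hat\phi_t^2\le2\phi_{t+1}(\phi_{t+1}-\hat\phi_t)\le4\rho_k\sqrt\kappa\,\delta_t.
\]
Since $2^k\le8\sqrt{h/n}\le8h$, we have $\rho_k^2\kappa=32nh+16\cdot2^kn\le160nh$, so $\rho_k\sqrt\kappa\le13\sqrt{nh}$. Summing \eqref{eq:onestep} with $u=u_t$ and using \eqref{eq:scores},
\[
2\sum_{t\in E}\bigl[\ell_t(x_t)-\ell_t(u_t)\bigr]\le16\cdot2^kn+52\sqrt{nh}\,P_E+8\cdot2^kn.\qedhere
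\]
\end{proof}

\subsubsection{The master and the bound for one group}
Because a group's weight is split again at each restart, the master can follow a different expert in every epoch.

\begin{lemma}[Master overhead]\label{lem:master}
The total weight of all experts never exceeds one. For any choice of one expert $k_E$ of the group in each epoch $E$,
\[
-\sum_E\sum_{t\in E}\ell_t(x_t^{k_E})\le\log\frac1\pi+\sum_E(k_E+1)\log2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:predict}, $\sum_ep_t^e\lambda_e\ip{g_t}{y_t-x_t^e}=0$. So the update \eqref{eq:weights} preserves the total weight, and so does splitting. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. By \eqref{eq:small}, round $t$ therefore multiplies the weight of expert $k$ by at least $\exp(-\ell_t(x_t^k))$. At the start of an epoch, expert $k$ holds at least a fraction $2^{-k-1}$ of the group's weight. Over the epoch $E$, the group's weight is thus multiplied by at least
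\[
2^{-k_E-1}\exp\Bigl(-\sum_{t\in E}\ell_t(x_t^{k_E})\Bigr).
\]
This weight starts at $\pi$ and ends at most $1$. Taking logarithms gives the claim.
\end{proof}

\begin{lemma}[Guarantee of one group]\label{lem:group}
If \eqref{eq:effcond} holds and $\lambda\le\gamma/4$, then
\[
\lambda\Reg_T(u_{1:T})\le\log\frac1\pi+C\Bigl(nL+\frac{\lambda^2T}h+\sqrt{nh}\,P\Bigr).
\]
\end{lemma}

\begin{proof}
For each epoch, let $k_E$ be the least $k\ge0$ with $\max_{t\in E}r_t\le2^k\sqrt n$. By \eqref{eq:inv}, $r_t\le3\sqrt{2h}\le2^{j+3}\sqrt n$, so $k_E\le j+3$. Minimality gives $2^{k_E}n\le n+2\sqrt n\max_{t\in E}r_t$. Note also that $-\ell_t(u_t)=\zeta_t-\zeta_t^2$ and $(k+1)\log2\le2^kn$. Adding Lemmas~\ref{lem:epoch} and~\ref{lem:master}, and then using Lemma~\ref{lem:anchor},
\begin{align*}
\sum_{t=1}^T\zeta_t-Z
&\le\log\frac1\pi+13\sum_E2^{k_E}n+26\sqrt{nh}\,P\\
&\le\log\frac1\pi+325\,Jn+104\sqrt{JnZ}+174\sqrt{nh}\,P.
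\end{align*}
Since $104\sqrt{JnZ}\le Z+2704\,Jn$, we obtain
\[
\sum_{t=1}^T\zeta_t-2Z\le\log\frac1\pi+3029\,Jn+174\sqrt{nh}\,P.
\]
The left side equals $\lambda\sum_t(z_t-2\lambda z_t^2)$. As $2\lambda\le\gamma/2$, it is at least $\lambda\Reg_T(u_{1:T})$ by \eqref{eq:dom}. Lemma~\ref{lem:count} bounds $Jn$.
\end{proof}

\subsubsection{The gradient-descent bound}
The remaining experts give the usual convex rate, by the argument of~\cite{Zinkevich2003,Ader2018}.

\begin{lemma}[First-order guarantee]\label{lem:ogd}
We have $\Reg_T(u_{1:T})\le C\sqrt{T(1+P)}$.
\end{lemma}

\begin{proof}
Since $1+P\le T$, there is an expert $l$ with $2^l\le\sqrt{1+P}<2^{l+1}$. Let $x_t\in\B_1$ be its proposals and $\alpha=2^l/\sqrt T$ its step size. Then
\[
2\alpha\ip{g_t}{x_t-u_t}\le\norm{x_t-u_t}^2-\norm{x_{t+1}-u_t}^2+\alpha^2,
\qquad
\norm{x_{t+1}-u_{t+1}}^2\le\norm{x_{t+1}-u_t}^2+4\delta_t.
\]
Summing gives $\sum_t\ip{g_t}{x_t-u_t}\le(1+4P)/(2\alpha)+\alpha T/2\le5\sqrt{T(1+P)}$.

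The expert's rate is $\bar\lambda=1/(16\sqrt T)$, and $|\ip{g_t}{y_t-x_t}|\le4$. Its weight starts at $2^{-l-2}$ and ends at most $1$. Using $\log(1+x)\ge x-x^2$ again,
\[
\sum_t\ip{g_t}{y_t-x_t}\le\frac{(l+2)\log2}{\bar\lambda}+16\bar\lambda T\le C\,2^l\sqrt T.
\]
The two sums add up to $\sum_tz_t$, which bounds the regret by \eqref{eq:dom}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}

\begin{proof}
\emph{Regret.} Here $n=d$, so \eqref{eq:effcond} holds for every group. We keep the letter $n$ for later use. Put $S=\gamma\sqrt T/n$. Since $P\le T$, the third entry of the minimum in \eqref{eq:psi} can be dropped, and
\begin{equation}\label{eq:psinorm}
\Psi_n(T,P)=\frac n\gamma\Bigl[\log(1+S)+\min\bigl\{(SP)^{2/3},S\sqrt P\bigr\}\Bigr].
\end{equation}
The minimum equals $(SP)^{2/3}$ if $P\le S^2$, and $S\sqrt P$ otherwise. There are three cases.

If $P>\max\{1,S^2\}$, Lemma~\ref{lem:ogd} bounds the regret by $C\sqrt{TP}=C(n/\gamma)S\sqrt P$, as required.

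If $S<1$ and $P\le1$, the same lemma gives $C\sqrt T=C(n/\gamma)S$. This suffices because $S\log2\le\log(1+S)$ for $S\le1$.

In the remaining case $S\ge1$ and $P\le S^2$. Let $\beta=\min\{S,(S^2/P)^{1/3}\}\in[1,S]$, with $\beta=S$ if $P=0$. Choose $i=\lfloor\log_2S\rfloor$ and $j=\lfloor\log_2\beta\rfloor\le i$. This group exists because $2^in\le\gamma\sqrt T\le\sqrt T/4$, and its rate satisfies $\gamma/8<\lambda\le\gamma/4$. By \eqref{eq:grid},
\begin{gather*}
\log\frac1\pi+nL\le Cn(1+i)\le Cn\log(1+S),\\
\frac{\lambda^2T}h=\frac{4^{i-j}n}{16}\le\frac{nS^2}{\beta^2}\le n\bigl(1+(SP)^{2/3}\bigr),
\qquad
\sqrt{nh}\,P\le n\beta P\le n(SP)^{2/3}.
\end{gather*}
Lemma~\ref{lem:group} now gives $\Reg_T(u_{1:T})\le C\,\Psi_n(T,P)$.

\emph{Number of states.} The indices $i,j,k,l$ each take $O(\Lambda_T)$ values, so there are $O(\Lambda_T^3)$ experts and anchors. The index $i$ chosen above does not depend on the path. If $\eta$ is known, the groups with other values of $i$ can be omitted, which leaves $O(\Lambda_T^2)$ states. Each state stores $O(d^2)$ numbers. It remains to show that each takes $O(Td^2)$ operations.

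\emph{Matrix operations.} We store $A_t$, $M_t^k$, and their inverses. Rank-one updates cost $O(d^2)$ by the Sherman--Morrison formula. After a clipping or a halving we recompute these matrices at cost $O(d^3)$ each. There are at most $T/d$ clippings. There are also at most $T/d$ halvings, because $s_t<1$. Every other step, and every single cut, costs $O(d^2)$.

\emph{Number of cuts.} For an anchor, consider the potential $\norm m_A^2$, evaluated at the current point and matrix. It starts at zero. By \eqref{eq:ls} with $u=0$ and \eqref{eq:small}, the least-squares step raises it by at most $1$. Clipping and halving do not raise it, and each cut lowers it by at least $1$. So an anchor makes at most $T$ cuts.

For a Newton expert, consider $\min_{u\in\B_2}\norm{x-u}_M^2$. This potential is convex in $x$ and vanishes at the anchor, which lies in $\B_2$. Hence neither \eqref{eq:radial} nor a restart raises it, and neither does clipping or halving. By \eqref{eq:small}, $\ell_t$ takes values in $[-1/4,3/4]$ on $\B_3$. So \eqref{eq:onestep} shows that the Newton step raises the potential by at most $3$. Each cut lowers it by at least $1$, and it starts at zero. Thus an expert makes at most $3T$ cuts.
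\end{proof}

\subsection{Proof of Corollary~\ref{cor:eff}}

\begin{proof}
We make two changes to the algorithm. First, we run the groups \eqref{eq:grid} for every $n\in\{1,2,4,\dots\}$, with their initial weights divided by $2n$. There are finitely many groups, since $n\le\sqrt T/4$, and the total initial weight is still at most one. Second, we replace each call $\Cut_r(\cdot\,;M)$ by the $M$-projection onto $\cW$, and let the gradient-descent experts project onto $\cW$.

All anchors and proposals now lie in $\cW$. Hence $w_t=y_t$ and $g_t=\nabla f_t(w_t)$, so $H$ is the matrix in the definition of $\deff$. The regret analysis used only two properties of $\Cut_r$: its output lies in $\B_{r+1}$, and it does not increase the $M$-distance to any point of $\cW$. The projection has both properties, so Lemmas~\ref{lem:count}--\ref{lem:ogd} remain valid.

Let $n$ be the power of two with $\deff\le n<2\deff$. The left side of \eqref{eq:effcond} is nonincreasing in $n$ and nondecreasing in $\lambda$. Thus \eqref{eq:effcond} holds for this $n$ and all $\lambda\le\gamma$. The new weights increase $\log(1/\pi)$ by $\log(2n)\le n$. The regret argument of Appendix~\ref{app:main} therefore gives $\Reg_T(u_{1:T})\le C\,\Psi_n(T,P)$. Finally, $\Psi_n\le2\Psi_{\deff}$ by \eqref{eq:psi}.
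\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}
In normalized units, $\cW=\B_{1/2}$ and $\eta\le1$, so $2\gamma\le\eta\le4\gamma$. The adversary uses the zero loss and the losses
\[
f_{j,y}(w)=\frac\eta2w_j^2-\frac y2w_j,\qquad j\in\{1,\dots,d\},\quad y\in\{-1,+1\}.
\]
In this appendix $w_j$ denotes the $j$th coordinate of $w$. On $\cW$ we have $|\eta w_j-y/2|\le1$. Hence $\norm{\nabla f_{j,y}}\le1$ and $\nabla^2f_{j,y}\succeq\eta\nabla f_{j,y}\nabla f_{j,y}^\top$, which makes $e^{-\eta f_{j,y}}$ concave. So Assumption~\ref{ass:model} holds.

\subsection{A static lower bound at every scale}

\begin{lemma}[One block]\label{lem:block}
Let $N\ge1$ be an integer and let $0<\rho\le1/2$. There is a joint distribution of $N$ losses and a point $u\in\B_\rho$ under which every randomized learner has expected regret against $u$ at least
\[
c\,\frac d\eta\log\Bigl(1+\frac\sigma d\Bigr),\qquad\text{where }\sigma=\eta\rho\sqrt N.
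\]
\end{lemma}

\begin{proof}
\emph{Case $\sigma<1/4$.} Use the losses $f_{1,Y_t}$ with independent fair signs $Y_t$, and put $V=\sum_{t=1}^NY_t$. Let $u$ have first coordinate $\rho\operatorname{sign}(V)$ and all other coordinates zero. The learner's expected loss is nonnegative. By H\"older's inequality, $\E|V|\ge(\E V^2)^{3/2}/(\E V^4)^{1/2}\ge\sqrt{N/3}$. The expected regret is therefore at least
\[
\frac\rho2\sqrt{\frac N3}-\frac{\eta\rho^2N}2=\frac\sigma{2\eta}\Bigl(\frac1{\sqrt3}-\sigma\Bigr)\ge\frac\sigma{8\eta}\ge\frac d{8\eta}\log\Bigl(1+\frac\sigma d\Bigr).
\]

\emph{Case $\sigma\ge1/4$.} Put
\[
m=\min\{d,\lceil\sigma\rceil\},\qquad q=\lfloor N/m\rfloor,\qquad b=\frac{\eta\rho}{\sqrt m}\le\frac12.
\]
Since $\sigma\le\sqrt N/2$, we have $m\le N$ and hence $q\ge N/(2m)$. Draw $\theta_1,\dots,\theta_m$ independently from $p_b$. Let $u$ have coordinates $\theta_j/(2\eta)$ for $j\le m$ and zero elsewhere, so that $\norm u\le\rho$. For each $j\le m$, present $q$ losses $f_{j,Y}$ whose signs are conditionally independent with mean $\theta_j$. Use the zero loss in the remaining rounds.

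Consider a round on coordinate $j$ in which the learner plays $w$. Given $w$ and the parameters, its expected regret in that round is $(2\eta w_j-\theta_j)^2/(8\eta)$. The signs seen on other coordinates are independent of $\theta_j$ and of the signs on coordinate $j$. We may thus apply \eqref{eq:vantrees} to the estimator $2\eta w_j$. The total expected regret is at least
\[
\frac m{80\eta}\sum_{i=0}^{q-1}\frac1{i+b^{-2}}\ge\frac m{80\eta}\log(1+qb^2)\ge\frac m{80\eta}\log\Bigl(1+\frac{\sigma^2}{2m^2}\Bigr).
\]
Since $m\le\sigma+1\le5\sigma$, the last logarithm is at least $\log(1+\sigma/(10m))\ge\frac1{10}\log(1+\sigma/m)$. This proves the claim if $m=d$. Otherwise $\sigma\le m$, and
\[
m\log(1+\sigma/m)\ge\sigma\log2\ge(\log2)\,d\log(1+\sigma/d).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
For $P\ge T$ the minimum in \eqref{eq:psi} equals $T$, so $\Psi_d(T,P)=\Psi_d(T,T)$. We may therefore assume $P\le T$ and use \eqref{eq:psinorm}, with $n=d$ and $S=\gamma\sqrt T/d$.

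Take an integer $K\in[1,T]$ and a radius $\rho\in(0,1/2]$ with $2\rho(K-1)\le P$. Concatenate $K$ independent copies of the construction in Lemma~\ref{lem:block}, each of length $N=\lfloor T/K\rfloor\ge T/(2K)$. In any leftover rounds, use the zero loss and keep the comparator fixed. The resulting path has length at most $P$. Within one block, the earlier blocks act only as independent randomness for the learner, so the lemma applies to each block. Using $2\gamma\le\eta\le4\gamma$, the expected regret is at least
\begin{equation}\label{eq:blocks}
c\,\frac{Kd}\gamma\log\Bigl(1+\frac{\rho S}{\sqrt K}\Bigr).
\end{equation}
Some fixed realization of the losses and the path attains this bound in expectation over the learner's randomness.

The choice $K=1$, $\rho=1/2$ gives $c(d/\gamma)\log(1+S)$, which is the first term of \eqref{eq:psinorm}.

For the second term, put $Q=(SP)^{2/3}$. If $\max\{P,Q\}\le1$, then
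\[
\min\{Q,S\sqrt P\}\le\min\{1,S\}\le\frac{\log(1+S)}{\log2},
\]
and the first term already suffices. Otherwise take
\[
K=\lceil\max\{P,Q\}\rceil\le2\max\{P,Q\},\qquad\rho=\frac P{2K}\in(0,1/2].
\]
We have $K\le T$, because $P\le T$ and $S\le\sqrt T$ imply $Q\le T$. Moreover, $\rho S/\sqrt K=\frac12(Q/K)^{3/2}\le1$. So \eqref{eq:blocks} is at least
\[
c\,\frac d\gamma\,\frac{Q^{3/2}}{\sqrt K}\ge c\,\frac d\gamma\,\frac{Q^{3/2}}{\sqrt{2\max\{P,Q\}}}=\frac c{\sqrt2}\,\frac d\gamma\min\{Q,S\sqrt P\}.
\]
For a given learner, the adversary uses whichever of the two constructions gives the larger bound. That bound is at least a universal multiple of the sum \eqref{eq:psinorm}.
\end{proof}

\end{document}
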